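\documentclass{article}
\usepackage{times,amsfonts,amsmath,amssymb,mathtools,bm,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\UCal}{\mathcal{U}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\Reg}{{\rm Regret}(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}\newcommand{\bg}{\bm{g}}\newcommand{\bc}{\bm{c}}
\newcommand{\bq}{\bm{q}}\newcommand{\bp}{\bm{p}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}

\title{Minimax Dynamic Regret in Online Stochastic Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

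\begin{document}
\maketitle

\begin{abstract}
Known dynamic regret bounds for $\rho$-quasar-convex losses deteriorate as $\rho$ decreases. For weakly smooth losses, the bound of Pun and Shames multiplies the path variation by $\rho^{-2}$, however large the number $m$ of samples per time step. We show that this factor is the price of evaluating all samples at one point. Using the same samples one after another, with one gradient evaluation each, we reduce it to $1+1/(m\rho^2)$. For smooth losses and $m\ge2$ we reduce it to $1+1/(m\rho)$, and we obtain a similar gain for losses with bounded gradients. The algorithm needs neither the path variation nor the noise level. We then prove matching lower bounds for randomized algorithms. This determines the dimension-free minimax regret of all three classes up to absolute constants, for every $\rho$, sample size, horizon, path budget and sequence of variances. We illustrate the results on generalized linear models.
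\end{abstract}

\section{Introduction}
A model fitted to a data stream must often follow a parameter that drifts while the data arrive. Online optimization describes this task without a model of the drift. The learner commits to a decision, incurs a loss, and uses a few samples of that loss to prepare the next decision. Its performance is measured by the dynamic regret, the total excess of its losses over the optimal ones. Bounds are usually expressed through the path variation $V_T$ of the minimizers over $T$ time steps.

The convex case is well understood. Following \cite{Zin03}, the work \cite{YZJY16} obtains regret $\mathcal{O}(1+V_T)$ for smooth convex losses whose gradients are exact and vanish at the minimizers. For Lipschitz convex losses, \cite{ZLZ18} attains $\mathcal{O}(\sqrt{T(1+V_T)})$ without knowing $V_T$, and \cite{GK24} replaces $T$ by the sum of the squared gradient norms. More recently, \cite{Agg26} determines the minimax regret under gradient noise with a finite $p$-th moment. Several gradient steps per time step are used in \cite{ZYY17} to improve the regret under strong convexity and related growth conditions.

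Quasar-convexity \cite{HMR18,HSS20} relaxes convexity through a parameter $\rho\in(0,1]$. It holds in linear system identification \cite{HMR18} and in generalized linear models (GLMs) \cite{WW23}, where $\rho$ can be exponentially small in the size of the domain. Offline methods are studied in \cite{HSS20,Jin20,WW23,MR25}, among others. The online problem is treated by Pun and Shames \cite{PS24}. Let $R$ be the diameter of the domain, let $B=R^2+2RV_T$, and let $\ECal$ be the cumulative variance of the gradient estimates, each built from $m$ samples. For $\Gamma$-weakly smooth losses and step size $\alpha\le\rho/\Gamma$, their main result \cite[Theorem 1]{PS24} bounds the regret of online gradient descent by $\mathcal{O}(B/(\alpha\rho)+\alpha\ECal/\rho)$. Lara and Vega \cite{LV24} extend it to delayed feedback. The best bound that we can extract from the literature comes from applying \cite{GK24} to the linearized losses, which gives
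\begin{equation}\label{eq:baseline}
\Reg=\mathcal{O}\Big(\frac{\Gamma B}{\rho^2}+\frac{\sqrt{B\ECal}}{\rho}\Big)
\end{equation}
without tuning. More samples reduce $\ECal$ in these bounds, but the drift term stays at $\Gamma B/\rho^2$.

This paper makes two contributions, summarized in Table~\ref{tab:comparison}. First, we go below \eqref{eq:baseline} with the same samples and the same number of sample gradients, by evaluating the samples sequentially. Once $m\ge\rho^{-2}$, or $m\ge\rho^{-1}$ for smooth losses, the drift term has the same order as for convex losses. Second, we determine the minimax regret up to absolute constants. In particular, no method that evaluates its samples at a single point can improve the drift term of \eqref{eq:baseline}, even for smooth losses. A second evaluation point already lowers the factor from $\rho^{-2}$ to $\rho^{-1}$ for smooth losses, whereas the factor $1/\rho$ in the noise term is unavoidable.

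\begin{table}[t]
\centering\small
\begin{tabular}{llll}
Work & Losses & Drift term & Noise term\\ \hline
\cite{PS24}, $\alpha=\rho/\Gamma$ & Weakly smooth & $\Gamma B/\rho^2$ & $\ECal/\Gamma$\\
\cite{GK24}, linearized & Weakly smooth & $\Gamma B/\rho^2$ & $\sqrt{B\ECal}/\rho$\\
 & Bounded gradient & $M\sqrt{BT}/\rho$ & $\sqrt{B\ECal}/\rho$\\
 & Smooth & $LB/\rho^2$ & $\sqrt{B\ECal}/\rho$\\ \hline
This paper & Weakly smooth & $\Gamma B\,(1+1/(m\rho^2))$ & $\sqrt{B\ECal}/\rho$\\
 & Bounded gradient & $M\sqrt{BT}\,(1+1/(\sqrt m\rho))$ & $\sqrt{B\ECal}/\rho$\\
 & Smooth, $m\ge2$ & $LB\,(1+1/(m\rho))$ & $\sqrt{B\ECal}/\rho$
\end{tabular}
\caption{Regret bounds for $\rho$-quasar-convex losses with $m$ samples per time step, up to absolute constants. Theorem~\ref{thm:minimax} gives the minimax rates.}
\label{tab:comparison}
\end{table}

\smallskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prob} describes the model. Section~\ref{sec:upper} gives the algorithm and its regret bounds, and Section~\ref{sec:lower} the minimax rates. Section~\ref{sec:GLM} treats GLMs and Section~\ref{sec:conc} concludes. The appendices contain the deferred proofs.

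\smallskip
\noindent\textbf{Notation.} Norms and projections are Euclidean, and $s_+=\max\{s,0\}$. The symbols $\gtrsim$, $\asymp$ and $\mathcal{O}$ hide only absolute constants in Sections~\ref{sec:prob}--\ref{sec:conc} and the appendices.

\section{Problem Statement and Preliminaries}\label{sec:prob}
For $t=1,\ldots,T$, let $f_t(\bw)=\EE_{\bx\sim\mathcal{P}}[\ell_t(\bw,\bx)]$ be a differentiable loss on $\R^n$, fixed in advance, with a global minimizer $\bw_t^\star$. Write $h_t=f_t-f_t(\bw_t^\star)$. At the start of step $t$, the learner knows a closed convex set $\WCal_t\ni\bw_t^\star$ of diameter at most $R$ and commits to a decision $\bw_t$. It then receives $m$ independent samples. For each sample $\bx$ in turn, it picks a point $\bz$ based on the past and observes $\bg=\nabla\ell_t(\bz,\bx)$. We assume that, conditionally on the past,
\begin{equation}\label{eq:oracle}
\EE[\bg]=\nabla f_t(\bz)\quad\text{and}\quad\EE\|\bg-\nabla f_t(\bz)\|^2\le m\delta_t^2 .
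\end{equation}
With this normalization, the average of $m$ sample gradients at $\bw_t$ has variance at most $\delta_t^2$, as in \cite{PS24}. The case $m=1$ covers an arbitrary unbiased gradient estimate with that variance. We define
\[
\Reg=\sum_{t=1}^T\EE[h_t(\bw_t)],\quad V_T=\sum_{t=1}^{T-1}\|\bw_t^\star-\bw_{t+1}^\star\|,\quad B=R^2+2RV_T,\quad\ECal=\sum_{t=1}^T\delta_t^2 .
\]

\begin{definition}[Quasar-Convexity and Weak Smoothness \cite{HMR18,HSS20}]
Let $f$ be differentiable with minimizer $\bw^\star$, and let $h=f-f(\bw^\star)$. For $\rho\in(0,1]$, we call $f$ $\rho$-quasar-convex with respect to $\bw^\star$ if $\ip{\nabla f(\bw)}{\bw-\bw^\star}\ge\rho h(\bw)$ for all $\bw$. We call it $\Gamma$-weakly smooth if $\|\nabla f(\bw)\|^2\le\Gamma h(\bw)$ for all $\bw$.
\end{definition}

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is then $2L$-weakly smooth \cite[Proposition 1]{PS24}. Weak smoothness lets us compare the losses at two points without involving $\rho$.

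\begin{proposition}[Comparison of Nearby Points]\label{prop:near}
If $\|\nabla f\|^2\le\Gamma h$ on a convex set containing $\bw$ and $\bz$, then $h(\bw)\le2h(\bz)+\frac\Gamma2\|\bw-\bz\|^2$.
\end{proposition}
\begin{proof}
For $\epsilon>0$, the gradient of $\sqrt{h+\epsilon}$ has norm at most $\sqrt\Gamma/2$ on the set. Letting $\epsilon\to0$ gives $\sqrt{h(\bw)}\le\sqrt{h(\bz)}+\frac{\sqrt\Gamma}{2}\|\bw-\bz\|$. Now square both sides.
\end{proof}

\section{Online Quasar-Convex Optimization with Sequential Samples}\label{sec:upper}
Our algorithm is built from two rules for linear losses. Part (i) of the next lemma is the standard guarantee for adaptive step sizes. For a fixed set, part (ii) is due to \cite{GK24} up to the constant. Appendix~\ref{app:tracker} gives a short proof that allows moving sets.

\begin{lemma}[Linear Losses]\label{lem:tracker}
For every $N$, there are deterministic online rules with the following properties.
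\begin{itemize}
\item[(i)] The \emph{scalar rule} outputs $\theta_s\in[0,1]$ and is then fed $\gamma_s\in\R$. For all $\theta\in[0,1]$, it satisfies $\sum_{s=1}^N\gamma_s(\theta_s-\theta)\le\frac32(\sum_{s=1}^N\gamma_s^2)^{1/2}$.
\item[(ii)] The \emph{tracker} is shown a closed convex set $\UCal_s$ of diameter at most $R$, outputs $\by_s\in\UCal_s$, and is then fed $\bq_s\in\R^n$. For all $\bu_s\in\UCal_s$, with $P=\sum_{s<N}\|\bu_s-\bu_{s+1}\|$, it satisfies
\[
\sum_{s=1}^N\ip{\bq_s}{\by_s-\bu_s}\le3\Big((R^2+2RP)\sum_{s=1}^N\|\bq_s\|^2\Big)^{1/2}.
\]
\end{itemize}
Each step of the tracker takes $\mathcal{O}(\log(2N))$ projections and vector operations.
\end{lemma}

We run two trackers on the sets $\WCal_t$. A \emph{slow} tracker moves once per time step and makes the decisions. A \emph{fast} tracker moves $K$ times per time step and determines where the samples are evaluated. They are tied together by a force $\bc(\cdot)$ whose strength is a parameter $\kappa\in(0,1]$. There is one variant for each class of losses:
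\begin{center}
\begin{tabular}{llll}
(i) & weakly smooth: & $K=m$, & $\bc(\bv)=\kappa\Gamma\bv$;\\
(ii) & bounded gradient: & $K=m$, & $\bc(\bv)=\kappa M\bv/\|\bv\|$, with $\bc(\bm0)=\bm0$;\\
(iii) & smooth: & $K=\lfloor m/2\rfloor$, & $\bc(\bv)=\kappa L\bv$.
\end{tabular}
\end{center}
Variant (iii) also runs one copy of the scalar rule. None of the rules is ever restarted.

\medskip
\noindent\textbf{Coupled gradient descent.} At time step $t$:
\begin{enumerate}
\item Play the output $\bw_t$ of the slow tracker.
\item For $k=1,\ldots,K$:
\begin{enumerate}
\item Let $\by_{t,k}$ be the output of the fast tracker. In variants (i) and (ii), set $\bz_{t,k}=\by_{t,k}$.
\item In variant (iii), obtain a sample gradient $\bg'_{t,k}$ at $\by_{t,k}$. Let $\bp_{t,k}$ be the projection of $\bg'_{t,k}+\bc(\by_{t,k}-\bw_t)$ onto $\{\bp:\|\bp\|\le2LR\}$. Take $\theta_{t,k}$ from the scalar rule and set $\bz_{t,k}=\by_{t,k}-\theta_{t,k}\bp_{t,k}/(4L)$.
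\item Obtain a new sample gradient $\bg_{t,k}$ at $\bz_{t,k}$, and set $\bc_{t,k}=\bc(\bz_{t,k}-\bw_t)$. Feed $\bq_{t,k}=\bg_{t,k}+\bc_{t,k}$ to the fast tracker. In variant (iii), also feed $\gamma_{t,k}=-\ip{\bq_{t,k}}{\bp_{t,k}}/(4L)$ to the scalar rule.
\end{enumerate}
\item Feed $-\frac1K\sum_{k=1}^K\bc_{t,k}$ to the slow tracker.
\end{enumerate}

Coupling a fast iterate to a slow one is familiar from elastic averaging \cite{ZCL15} and from proximal point methods, which \cite{MR25} applies to offline quasar-convex problems. Step 2(b) is an extragradient step \cite{Kor76} whose length is learned online, in the spirit of \cite{Cut19}. The new point is that a coupling of strength $\rho$ cancels the factor $1/\rho$ lost through quasar-convexity.

\begin{theorem}[Regret Bounds with Sequential Samples]\label{thm:upper}
Let each $f_t$ be $\rho$-quasar-convex with respect to $\bw_t^\star$. Let $\kappa\in(0,1]$ and $\underline\rho=\min\{\rho,\kappa\}$. The corresponding variants of coupled gradient descent satisfy the following bounds.
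\begin{itemize}
\item[(i)] If each $f_t$ is $\Gamma$-weakly smooth, then
\[
\Reg\le\frac1{\underline\rho}\Big[\Big(48\kappa+\frac{18}{m\rho}\Big)\Gamma B+12\sqrt{B\ECal}\Big].
\]
\item[(ii)] If $\|\nabla f_t\|\le M$ on $\WCal_t$ for each $t$, then
\[
\Reg\le\frac1{\underline\rho}\Big[\Big(3\kappa+\frac6{\sqrt m}\Big)M\sqrt{BT}+3\sqrt{B\ECal}\Big].
\]
\item[(iii)] If each $f_t$ is $L$-smooth and $m\ge2$, then
\[
\Reg\le\frac1{\underline\rho}\Big[\Big(9\kappa+\frac{192}m\Big)LB+24\sqrt{B\ECal}\Big].
\]
\end{itemize}
\end{theorem}

\begin{remark}[Choice of the Coupling Strength]
The choice $\kappa=\rho$ gives the rates of Table~\ref{tab:comparison} and uses neither $V_T$ nor the $\delta_t$. When $\ECal=0$, it is not necessary to know $\rho$ either: the same rates follow from $\kappa=1/\sqrt m$ in (i) and (ii), and from $\kappa=1/m$ in (iii).
\end{remark}

\begin{remark}[Weaker Assumptions]\label{rmk:weak}
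The proof of (i) uses the assumptions on $f_t$ only on $\WCal_t$. It uses the variance bound only through $\EE\|\bg\|^2\le\Gamma h_t(\bz)+m\delta_t^2$.
\end{remark}

With $\kappa=\rho$, each bound has three parts. The first is the cost of the slow tracker, and it does not depend on $\rho$. The second is the cost of the fast tracker, which depends on $\rho$ but is shared among $K$ steps. The third is the cost of noise.

\begin{proof}
We omit the indices $t,k$ where possible, and $\sum$ runs over all pairs $(t,k)$. For $j=1,2$, define
\[
H=\frac1K\sum\EE[h_t(\bz)],\quad D_j=\frac1K\sum\EE\|\bz-\bw_t\|^j,\quad X=\sum\EE\ip{\bq}{\bz-\bw_t^\star},\quad S=\sum\EE\|\bq\|^2 .
\]
These are finite because all query points lie in compact sets. We start from the identity
\[
\ip{\bg}{\bz-\bw_t^\star}+\ip{\bc}{\bz-\bw_t}=\ip{\bq}{\bz-\bw_t^\star}+\ip{-\bc}{\bw_t-\bw_t^\star}.
\]
By \eqref{eq:oracle} and quasar-convexity, the first term has expectation at least $\rho\,\EE[h_t(\bz)]$. The last term, averaged over $k$ and summed over $t$, is bounded by Lemma~\ref{lem:tracker}(ii) for the slow tracker. Jensen's inequality then gives
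\begin{equation}\label{eq:master}
\rho H+\frac1K\sum\EE\ip{\bc}{\bz-\bw_t}\le\frac XK+3\Big(\frac BK\sum\EE\|\bc\|^2\Big)^{1/2}.
\end{equation}
Repeating each $\bw_t^\star$ $K$ times does not change the path variation. Hence the fast tracker satisfies
\begin{equation}\label{eq:fast}
\sum\EE\ip{\bq}{\by-\bw_t^\star}\le3\sqrt{BS}.
\end{equation}

\noindent\textbf{(i) Weakly smooth losses.} Let $\lambda=\kappa\Gamma$. We have $\sum\EE\|\bg\|^2\le m\Gamma H+m^2\ECal$, so Minkowski's inequality gives $\sqrt S\le\sqrt{m\Gamma H}+m\sqrt\ECal+\lambda\sqrt{mD_2}$. Since $\bz=\by$, \eqref{eq:master} and \eqref{eq:fast} yield
\[
\rho H+\lambda D_2\le3\sqrt{\Gamma BH/m}+3\sqrt{B\ECal}+6\lambda\sqrt{BD_2}.
\]
We use $3\sqrt{\Gamma BH/m}\le\frac{\rho H}2+\frac{9\Gamma B}{2m\rho}$ and $6\sqrt{BD_2}\le\frac34D_2+12B$ to obtain
\[
\frac{\rho H}2+\frac{\lambda D_2}4\le\frac{9\Gamma B}{2m\rho}+12\lambda B+3\sqrt{B\ECal}.
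\]
By Proposition~\ref{prop:near}, $\Reg\le2H+\frac\Gamma2D_2$. This is at most $4/\underline\rho$ times the left-hand side, which proves (i).

\smallskip
\noindent\textbf{(ii) Bounded gradients.} Here $\|\bc\|\le\kappa M\le M$, so $\sqrt S\le2M\sqrt{mT}+m\sqrt\ECal$. Now \eqref{eq:master} and \eqref{eq:fast} give
\[
\rho H+\kappa MD_1\le6M\sqrt{BT/m}+3\sqrt{B\ECal}+3\kappa M\sqrt{BT}.
\]
Since $f_t$ is $M$-Lipschitz on $\WCal_t$, we have $\Reg\le H+MD_1$. This is at most $1/\underline\rho$ times the left-hand side.

\smallskip
\noindent\textbf{(iii) Smooth losses.} Let $\lambda=\kappa L$. We have $\ip{\bq}{\bz-\bw_t^\star}=\ip{\bq}{\by-\bw_t^\star}+\theta_{t,k}\gamma$ and $|\gamma|\le\frac R2\|\bq\|$. By \eqref{eq:fast}, Lemma~\ref{lem:tracker}(i) and $R\le\sqrt B$, every fixed $\theta\in[0,1]$ satisfies
\begin{equation}\label{eq:X}
X\le4\sqrt{BS}-\frac\theta{4L}\sum\EE\ip{\bq}{\bp}.
\end{equation}
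We next bound the last sum from below. The function $F_t=f_t+\frac\lambda2\|\cdot-\bw_t\|^2$ is $2L$-smooth. Moreover, $\|\nabla F_t(\by)\|\le2LR$, because $\nabla f_t(\bw_t^\star)=\bm0$ and $\by,\bw_t,\bw_t^\star\in\WCal_t$. Write $\bm e=\bg'-\nabla f_t(\by)$ and $\bv=\nabla F_t(\bz)$. Projections are non-expansive, so $\|\bp-\nabla F_t(\by)\|\le\|\bm e\|$. It follows that
\[
\|\bv-\bp\|\le2L\|\bz-\by\|+\|\bm e\|\le\tfrac12\|\bp\|+\|\bm e\|,
\]
and therefore
\[
2\ip{\bv}{\bp}=\|\bv\|^2+\|\bp\|^2-\|\bv-\bp\|^2\ge\|\bv\|^2-2\|\bm e\|^2 .
\]
Given everything before step 2(c), $\bq$ has mean $\bv$ and variance at most $m\delta_t^2$. Hence $2\EE\ip{\bq}{\bp}\ge\EE\|\bq\|^2-3m\delta_t^2$, and $2\sum\EE\ip{\bq}{\bp}\ge S-3Km\ECal$.

Let $Y=(S-3Km\ECal)_+$. In \eqref{eq:X}, take $\theta=1$ if $Y>0$ and $\theta=0$ otherwise. Then
\[
X\le4\sqrt{3KmB\ECal}+4\sqrt{BY}-\frac Y{8L}\le4\sqrt{3KmB\ECal}+32LB .
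\]
We substitute this in \eqref{eq:master} and use $K\ge m/3$ and $3\sqrt{BD_2}\le\frac12D_2+\frac92B$. This gives
\[
\rho H+\frac{\lambda D_2}2\le12\sqrt{B\ECal}+\frac{96LB}m+\frac92\lambda B .
\]
Proposition~\ref{prop:near} with $\Gamma=2L$ gives $\Reg\le2H+LD_2$. This is at most $2/\underline\rho$ times the left-hand side, which proves (iii).
\end{proof}

\section{Minimax Regret}\label{sec:lower}
We now show that Theorem~\ref{thm:upper} is optimal once the noisiest time steps may be skipped. Fix $T,m,\rho,R,\delta_1,\ldots,\delta_T$, a path budget $V\ge0$, one of the three classes of losses, and any finite $\bar R\ge R$.

An \emph{instance} is a sequence of $\rho$-quasar-convex losses in the class that satisfies \eqref{eq:oracle} and $V_T\le V$, with $\WCal_t=\{\bw:\|\bw\|\le R/2\}$. An \emph{algorithm} may be randomized, may know all the parameters, and may observe the sample values $\ell_t(\bz,\bx)$ as well as the sample gradients. Its decisions and queries may be any points of norm at most $\bar R$. The minimax regret is
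\[
\mathfrak M=\sup_n\ \inf_{\text{algorithms on }\R^n}\ \sup_{\text{instances on }\R^n}\ \Reg .
\]
In this section and in Appendix~\ref{app:lower}, $B=R^2+2RV$. For $a>0$, define the trimmed noise level
\[
\mathcal N(a)=\min_{\SCal\subseteq\{1,\ldots,T\}}\Big\{a|\SCal|+\frac1\rho\Big(B\sum_{t\notin\SCal}\delta_t^2\Big)^{1/2}\Big\}.
\]

\begin{theorem}[Minimax Regret for Quasar-Convex Losses]\label{thm:minimax}
For all values of the parameters,
\[
\mathfrak M\asymp\min\{aT,A\}+\mathcal N(a),
\]
where $a$ and $A$ are as follows:
\begin{center}
\begin{tabular}{lll}
$\Gamma$-weakly smooth: & $a=\Gamma R^2$, & $A=\Gamma B\,(1+1/(m\rho^2))$;\\
gradient bounded by $M$: & $a=MR$, & $A=M\sqrt{BT(1+1/(m\rho^2))}$;\\
$L$-smooth, $m\ge2$: & $a=LR^2$, & $A=LB\,(1+1/(m\rho))$;\\
$L$-smooth, $m=1$: & $a=LR^2$, & $A=LB/\rho^2$.
\end{tabular}
\end{center}
\end{theorem}

\begin{remark}[Mini-Batch Methods]
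The term $\min\{aT,A\}$ is forced by noiseless instances. On these, evaluating all samples at one point amounts to $m=1$. Every mini-batch method, including that of \cite{PS24}, therefore has worst-case regret $\gtrsim\min\{LR^2T,LB/\rho^2\}$ on smooth losses, whatever the batch size. For $m\ge\max\{2,1/\rho\}$, coupled gradient descent has regret $\mathcal{O}(LB)$ on the same instances.
\end{remark}

For long horizons, the theorem identifies the number of samples at which non-convexity stops affecting the drift term. It is of order $\rho^{-2}$ for the first two classes and of order $\rho^{-1}$ for smooth losses. Smoothness gives no advantage over weak smoothness when $m=1$, and an advantage of order $1/\rho$ when $m=2$.

\begin{proof}
We prove the upper bound here and the lower bound in Appendix~\ref{app:lower}. Every point of $\WCal_t$ has $h_t\le a$, by Proposition~\ref{prop:near} with $\bz=\bw_t^\star$ or by Lipschitz continuity. This settles the case $aT\le A$.

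Otherwise, let $\SCal$ attain $\mathcal N(a)$. Play any point of $\WCal_t$ for $t\in\SCal$, and run coupled gradient descent with $\kappa=\rho$ on the remaining steps. Passing to a subsequence does not increase the path variation, and all queries have norm at most $R$. Theorem~\ref{thm:upper} gives regret $\mathcal{O}(A+\mathcal N(a))$. For smooth losses with $m=1$, we use its part (i) with $\Gamma=2L$.
\end{proof}

\section{Applications}\label{sec:GLM}
We return to the time-varying GLM of \cite{PS24}, with sample loss
\[
\ell_t(\bw,\bx)=\tfrac12\big(\sigma(\ip{\bw}{\bx})-\sigma(\ip{\bw_t^\star}{\bx})\big)^2 .
\]
The gradient noise in this model vanishes at $\bw_t^\star$, so no variance term is needed.

\begin{corollary}[Regret Bound for GLMs]\label{cor:glm}
Let $\|\bx\|\le1$ almost surely, and let $\sigma$ be continuously differentiable with $0\le\sigma'\le\bar\nu$. Suppose that $\sigma'(\ip{\bw}{\bx})\ge\nu>0$ almost surely for all $t$ and $\bw\in\WCal_t$, and let $\rho=\min\{1,2\nu/\bar\nu\}$. Then variant (i) with $\Gamma=2\bar\nu^2$ and $\kappa=1/\sqrt m$ satisfies
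\[
\Reg\le132\,\bar\nu^2B\max\{1,1/(m\rho^2)\}.
\]
\end{corollary}
\begin{proof}
Since $0\le\sigma'\le\bar\nu$, we have $(\sigma(s)-\sigma(s'))(s-s')\ge(\sigma(s)-\sigma(s'))^2/\bar\nu$. On $\WCal_t$, this gives $\ip{\nabla\ell_t}{\bw-\bw_t^\star}\ge\rho\ell_t$. Also, $\|\nabla\ell_t\|^2\le2\bar\nu^2\ell_t$. Taking expectations shows that $f_t$ is $\rho$-quasar-convex on $\WCal_t$ and that $\|\nabla f_t\|^2\le\EE\|\bg\|^2\le\Gamma h_t$. By Remark~\ref{rmk:weak}, Theorem~\ref{thm:upper}(i) applies with $\ECal=0$. Its bound is at most $66\Gamma B$ if $\rho\ge\kappa$, and at most $66\Gamma B/(m\rho^2)$ otherwise.
\end{proof}

For the logistic function with $\|\bw\|\le R$ on $\WCal_t$, we can take $\bar\nu=1/4$ and $\nu=e^{-R}/4$. The regret is then at most $9B\max\{1,e^{2R}/(4m)\}$. In \cite[Corollary 2]{PS24}, the coefficient of $RV_T$ is at least of order $e^{2R}$ for every $m$, and there is an additional variance term. Methods designed for GLMs, such as GLMtron \cite{KKKS11}, avoid the dependence on $\nu$ by modifying the gradient. Corollary~\ref{cor:glm} uses only the sample gradients themselves.

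\section{Conclusion}\label{sec:conc}
We determined the minimax dynamic regret for quasar-convex losses that are weakly smooth, smooth, or have bounded gradients. Evaluating the samples sequentially reduces the dependence of the drift term on $\rho$ and eventually removes it, while the noise term keeps a factor $1/\rho$. The lower bounds use high dimension, so better rates may hold when $n$ is small. We have not addressed the sharp rates under strong quasar-convexity, or simultaneous adaptation to $\rho$, $V_T$ and the noise level.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:tracker}
\noindent\textit{Proof of Lemma~\ref{lem:tracker}.}
Let $S_s=\sum_{i\le s}\|\bq_i\|^2$ and $b>0$. Starting anywhere in $\UCal_1$, consider the iteration $\bx_{s+1}={\rm proj}_{\UCal_{s+1}}(\bx_s-\eta_s\bq_s)$ with $\eta_s=b/\sqrt{S_s}$. While $S_s=0$ we read $\eta_s\bq_s$ as $\bm0$. Those steps contribute nothing and are omitted from the sums. We claim that
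\begin{equation}\label{eq:ada}
\sum_s\ip{\bq_s}{\bx_s-\bu_s}\le\Big(\frac{R^2+2RP}{2b}+b\Big)\sqrt{S_N}.
\end{equation}
Let $d_s=\|\bx_s-\bu_s\|$, $d_s'=\|\bx_s-\eta_s\bq_s-\bu_s\|$ and $\Delta_s=\|\bu_s-\bu_{s+1}\|$, with $d_{N+1}=\Delta_N=0$. We have $d_{s+1}\le\min\{R,d_s'+\Delta_s\}$, which implies $d_{s+1}^2\le(d_s')^2+2R\Delta_s$. Expanding $(d_s')^2$ gives
\[
\ip{\bq_s}{\bx_s-\bu_s}\le\frac{d_s^2-d_{s+1}^2+2R\Delta_s}{2\eta_s}+\frac{\eta_s}2\|\bq_s\|^2 .
\]
Since $\eta_s$ is non-increasing and $d_s\le R$, the fractions sum to at most $(R^2+2RP)/(2\eta_N)$. Together with $\sum_s\|\bq_s\|^2/\sqrt{S_s}\le2\sqrt{S_N}$, this proves \eqref{eq:ada}. Part (i) is the case $\UCal_s=[0,1]$, $R=b=1$ and $P=0$.

For part (ii), let $I=\lceil\log_2N\rceil$, and let $\bx_s^j$ be the iterate above with $b=2^jR$, for $j=0,\ldots,I$. Set $\bv_s^I=\bx_s^I$ and
\[
\bv_s^j=(1-\theta_s^j)\bx_s^j+\theta_s^j\bv_s^{j+1}\qquad(0\le j<I),
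\]
where $\theta_s^j$ comes from a scalar rule that is fed $\ip{\bq_s}{\bv_s^{j+1}-\bx_s^j}$. The tracker outputs $\by_s=\bv_s^0$. By part (i) with $\theta\in\{0,1\}$,
\[
\sum_s\ip{\bq_s}{\bv_s^j}\le\min\Big\{\sum_s\ip{\bq_s}{\bx_s^j},\ \sum_s\ip{\bq_s}{\bv_s^{j+1}}\Big\}+\tfrac32R\sqrt{S_N}.
\]
Consequently, $\sum_s\ip{\bq_s}{\by_s-\bx_s^j}\le\frac32(j+1)R\sqrt{S_N}$ for every $j\le I$.

Let $B'=R^2+2RP$. If $B'\ge NR^2$, part (ii) follows from the Cauchy--Schwarz inequality. Otherwise, choose $j\le I$ with $2^jR\le\sqrt{B'}<2^{j+1}R$. For this $j$, the right-hand side of \eqref{eq:ada} is at most $\frac32\sqrt{B'S_N}$, and $(j+1)R\le2^jR\le\sqrt{B'}$. Adding the two bounds proves part (ii).
\hfill$\square$

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
We prove the lower bound of Theorem~\ref{thm:minimax}. Randomly embedded chains of coordinates are a standard device \cite{NY83,CDHS20}. Construction 2 below adds a plateau to the max-type function of \cite{NY83}, and Construction 3 is a robust variant of the chain in \cite{HSS20}. Construction 4 starts from a product of a radial and an angular function, as in \cite{LV16,HSS20}. Rarely informative samples are used for convex losses in \cite{NY83,Agg26}.

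Rescaling the variable and the values of the losses multiplies both sides of the claimed bound by the same factor. We may therefore assume that $R=4$ and that $\Gamma$, $M$ or $L$ equals a sufficiently large absolute constant. Then $a\asymp1$, and $J\coloneqq1+\lfloor V/R\rfloor\asymp B$. It suffices to prove $\mathfrak M\gtrsim\min\{aT,A\}$ and $\mathfrak M\gtrsim\mathcal N(a)$ separately.

\subsection{Hidden Coordinates}
We split the horizon into at most $J$ blocks of consecutive steps. The losses in a block have minimum value $0$ and are quasar-convex with respect to a common minimizer of norm at most $2$. Hence $V_T\le(J-1)R\le V$. Unused steps receive the zero loss and keep the preceding minimizer.

Consider a block with steps $t=1,\ldots,\tau$ and $Q=m\tau$ queries. The first query of step $t$ has index $j(t)=m(t-1)+1$. For $N\ge Q$ and $\epsilon>0$, let
\[
O_j=\{\by\in\R^N:|y_i|<\epsilon\text{ for all }i\ge j\},
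\]
so that $O_1\subseteq\cdots\subseteq O_Q$. We say that differentiable functions $\phi_1,\ldots,\phi_Q$ on $\R^N$ form a \emph{chain} if $\phi_j(\by)=\phi_j(y_1,\ldots,y_j,0,\ldots,0)$ for all $\by\in O_j$. Let $I_1,\ldots,I_N$ be independent and uniform on $\{1,\ldots,d\}$. Define $U\colon\R^{N\times d}\to\R^N$ by $(U\bw)_i=w_{i,I_i}$.

\begin{lemma}[One Coordinate per Query]\label{lem:hide}
Let $\phi_1,\ldots,\phi_Q$ be a chain and let $d\ge4Q\bar R^2/\epsilon^2$. Suppose that query $j$ is answered with the value and gradient of $\phi_j\circ U$. Then, for every algorithm, with probability at least $1/2$ we have $U\bw_t\in O_{j(t)}$ for all $t\le\tau$.
\end{lemma}
\begin{proof}
Condition on the randomness of the algorithm and on the history before the block. Consider a surrogate run in which query $j$ is answered using $\bw\mapsto\phi_j((U\bw)_1,\ldots,(U\bw)_j,0,\ldots,0)$. In this run, query $j$ depends only on $I_1,\ldots,I_{j-1}$, and so does $\bw_t$ when $j=j(t)$.

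Each such point has at most $\bar R^2/\epsilon^2$ entries of magnitude at least $\epsilon$. Its image under $U$ therefore lies outside $O_j$ with probability at most $\bar R^2/(\epsilon^2d)$. There are at most $2Q$ such points, so with probability at least $1/2$ all images lie in their sets $O_j$. These sets are open, so on this event the true and surrogate answers agree. By induction, the two runs then coincide.
\end{proof}

Since $UU^\top$ is the identity, passing from $f$ to $f\circ U$ preserves quasar-convexity, the constants $\Gamma,M,L$, and the variance. It maps a minimizer $\by^\star$ to $U^\top\by^\star$, which has the same norm. We therefore describe losses on $\R^N$ and embed them with an independent $U$ in each block. Padding with unused coordinates gives a common dimension $n$ that does not depend on the algorithm. A lower bound on the regret averaged over the embeddings holds for at least one fixed choice of them.

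We use two even functions of one variable:
\[
\omega(s)=\sqrt{1+s^2}-1,\qquad
\psi(s)=\begin{cases}8s^2,&|s|\le\frac14,\\ 1-8(\frac12-|s|)^2,&\frac14\le|s|\le\frac12,\\ 1,&|s|\ge\frac12.\end{cases}
\]
The function $\omega$ is convex, $1$-Lipschitz and $1$-smooth. The function $\psi$ is $4$-Lipschitz and $16$-smooth, and it satisfies
\[
s\psi'(s)\ge0\quad\text{and}\quad0\le\psi(s)\le\min\{1,\ 4|s|,\ 8s^2,\ 20\omega(s)\}.
\]
In particular, $\omega(s)\ge1/20$ for $|s|\ge1/2$.

\begin{lemma}[Adding a Plateau]\label{lem:plateau}
Let $G\ge0$ be convex and differentiable, with $G(\by^\star)=0$ and $y_N^\star=1$. Let $P(\by)=\beta\psi(1-y_N)$ with $\beta\ge0$. If $P\le(1/\rho-1)G$, then $G+P$ is $\rho$-quasar-convex with respect to $\by^\star$.
\end{lemma}
\begin{proof}
Convexity and $s\psi'(s)\ge0$ give $\ip{\nabla(G+P)(\by)}{\by-\by^\star}\ge G(\by)\ge\rho(G+P)(\by)$.
\end{proof}

\subsection{The Drift Term}
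The four constructions in this subsection are noiseless: $\phi_j=f_t$ for every query $j$ of step $t$.

\smallskip
\noindent\textbf{Construction 1 (convex losses).} Let $N=Q$, $\epsilon=1/(2\sqrt\tau)$ and
\[
f_t(\by)=\omega(1-\sqrt\tau\,y_{j(t)})/\sqrt\tau .
\]
These losses are convex and $1$-Lipschitz, and they form a chain. The unit vector with entries $1/\sqrt\tau$ at the indices $j(t)$ minimizes all of them. On $O_{j(t)}$ we have $f_t\ge1/(20\sqrt\tau)$. By Lemma~\ref{lem:hide}, the block has regret $\gtrsim\sqrt\tau$. For $\tau=1$ the loss is also $1$-smooth, so a single step forces regret $\gtrsim1$ in each of the three classes.

\smallskip
\noindent\textbf{Construction 2 (bounded gradients and weak smoothness).} Let $N=Q+1$, $b=Q^{-1/2}$, $\epsilon=b/(12Q)$ and $\by^\star=(b,\ldots,b,1)$. Define
\[
G_0(\by)=\max\Big\{\max_{i\le Q}(b-y_i-4\epsilon i),\ \frac b4|1-y_N|\Big\},\qquad
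G(\by)=\min_{\bv}\Big\{G_0(\by+\bv)+\frac{\|\bv\|^2}{2\epsilon}\Big\}.
\]
The function $G_0$ is convex, non-negative, $1$-Lipschitz, and zero at $\by^\star$. Its Moreau envelope $G$ has the same properties and is differentiable. The minimum defining $G$ is attained with $\|\bv\|\le\epsilon$.

Suppose that $|y_i|<2\epsilon$ for all $i\ge j$, where $j\le Q$. Then the $j$-th affine term of $G_0$ is at least $b-2\epsilon-4\epsilon j\ge b/2$. Every later affine term is at most $b-2\epsilon-4\epsilon j$, and $\frac b4|1-y_N|\le b/2$. So $G_0$ equals the maximum of its first $j$ affine terms at such points. It follows that, on $O_j$, $G$ depends only on $y_1,\ldots,y_j$.

With $s=1-y_N$, the expression minimized in $G$ is at least $\frac b4|s-v_N|+bv_N^2$. This is at least $b|s|/8$ when $|v_N|\le|s|/2$, and at least $bs^2/4$ otherwise. Hence $G(\by)\ge b\psi(1-y_N)/32$. By Lemma~\ref{lem:plateau},
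\[
f(\by)=G(\by)+\min\Big\{1,\Big(\frac1\rho-1\Big)\frac b{32}\Big\}\psi(1-y_N)
\]
is $\rho$-quasar-convex. It is also $5$-Lipschitz. On $O_Q$ we have $\psi(1-y_N)=1$. Thus the choice $f_t=f$ gives a chain, and $f\ge\min\{1,b/(32\rho)\}$ on $O_Q$. By Lemma~\ref{lem:hide}, the block has regret $\gtrsim\min\{\tau,\sqrt{\tau/(m\rho^2)}\}$ for losses with bounded gradients.

The square $f^2$ satisfies $\|\nabla(f^2)\|^2\le100f^2$ and $\ip{\nabla(f^2)}{\by-\by^\star}\ge2\rho f^2$. The choice $f_t=f^2$ also gives a chain. It forces regret $\gtrsim\min\{\tau,1/(m\rho^2)\}$ for weakly smooth losses.

\smallskip
\noindent\textbf{Construction 3 (smooth losses).} Suppose that $\tau\le1/(514m\rho)$. Let $N=2Q\le1/(257\rho)$ and $\epsilon=1/(32\sqrt N)$. Write $z_i=1-\sqrt N\,y_i$ for $1\le i\le N$, and $z_0=0$. Take $f_t=f=(\Psi+C)/N$, where
\[
\Psi(\bz)=\sum_{i=1}^N\psi(z_i),\qquad C(\bz)=\sum_{i=1}^N\Big(|z_i-z_{i-1}|-\frac1{16}\Big)_+^2 .
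\]
As a function of $\by$, $f$ is $24$-smooth and vanishes at the unit vector $\by^\star=N^{-1/2}(1,\ldots,1)$. Since $C$ is convex and $C(\bm0)=0$,
\[
Z\coloneqq N\ip{\nabla f(\by)}{\by-\by^\star}=\ip{\nabla(\Psi+C)(\bz)}{\bz}\ge\sum_{i=1}^Nz_i\psi'(z_i)+C(\bz).
\]
If all $|z_i|\le1/4$, then $Z\ge\Psi+C$. Otherwise, let $i$ be the first index with $|z_i|>1/4$. If $|z_{i-1}|\ge1/8$, then $z_{i-1}\psi'(z_{i-1})\ge1/4$. If $|z_{i-1}|<1/8$, then $C\ge1/256$. Either way $Z\ge1/256$, so $\Psi+C\le N+Z\le257NZ\le Z/\rho$. Hence $f$ is $\rho$-quasar-convex.

On $O_j$ we have $|z_i-1|<1/32$ for all $i\ge j$. So $\psi(z_i)=1$ for $i\ge j$, and the $i$-th term of $C$ vanishes for $i>j$. The losses therefore form a chain, and $f\ge1/2$ on $O_Q$. The block has regret at least $\tau/4$.

\smallskip
\noindent\textbf{Construction 4 (smooth losses, one query).} Suppose that $m=1$, $r\coloneqq50\rho\le1$ and $\tau\le1/r^2$. On $\R^2$, define
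\[
F_0(\bz)=\frac r2\|\bz\|^2+\psi(\|\bz\|)\Big(2+\frac{z_1}{\|\bz\|}\Big),\qquad F_0(\bm0)=0 .
\]
The second term equals $16\|\bz\|^2+8z_1\|\bz\|$ for $\|\bz\|\le1/4$. For $\|\bz\|\ge1/8$, it is a product of bounded functions with bounded Lipschitz gradients. So $F_0$ is $\mathcal{O}(1)$-smooth. The second term is also non-decreasing along rays from the origin, and $F_0(\bz)\le25\|\bz\|^2$. Hence
\[
\ip{\nabla F_0(\bz)}{\bz}\ge r\|\bz\|^2\ge2\rho F_0(\bz).
\]
At the unit vector $\bp=(r,\sqrt{1-r^2})$, we have $F_0(\bp)\ge2$ and $\nabla F_0(\bp)=r\bp+(1,0)-p_1\bp=(1,0)$.

We now make $F_0$ affine near $\bp$. Let $E(\bz)=F_0(\bz)-F_0(\bp)-(z_1-r)$. Fix a $C^\infty$ function $\chi$ that equals $1$ on the unit disc and $0$ outside the disc of radius $2$. For $0<\eta\le1/8$, set
\[
F(\bz)=F_0(\bz)-\chi\big((\bz-\bp)/\eta\big)E(\bz).
\]
On the disc $\|\bz-\bp\|\le2\eta$, $F_0$ is twice continuously differentiable with Hessian $\mathcal{O}(1)$, and $F_0\ge1$. By Taylor's theorem, the subtracted term has value $\mathcal{O}(\eta^2)$, gradient $\mathcal{O}(\eta)$ and Hessian $\mathcal{O}(1)$. On this disc, therefore, $\ip{\nabla F(\bz)}{\bz}-\rho F(\bz)\ge\rho-\mathcal{O}(\eta)$. Take $\eta$ to be a sufficiently small absolute multiple of $\rho$. Then $F$ is non-negative, $\mathcal{O}(1)$-smooth, and $\rho$-quasar-convex with respect to $\bm0$. For $\|\bz-\bp\|\le\eta$, it equals $F_0(\bp)+z_1-r$.

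Let $N=\tau+1$, $\epsilon=\eta/2$ and $f_t(\by)=F(\bp-(y_t,y_N))$. All these losses are $\rho$-quasar-convex with respect to $\by^\star=(r,\ldots,r,\sqrt{1-r^2})$, whose norm is at most $\sqrt2$. On $O_t$ we have $f_t(\by)=F_0(\bp)-y_t\ge1$. So the losses form a chain, and the block has regret at least $\tau/2$.

\smallskip
\noindent\textbf{Combining the blocks.} Use $J'=\min\{J,T\}$ blocks of length $\tau=\lfloor T/J'\rfloor$, so that $J'\tau\ge T/2$. Constructions 3 and 4 restrict the block length. We apply them to as many initial steps of each block as they allow, and use a single step of Construction 1 if they allow none. Choosing the best construction for each class, the regret per block is at least an absolute constant times
\begin{center}
\begin{tabular}{ll}
$\min\{\tau,1+1/(m\rho^2)\}$ & for weakly smooth losses (Constructions 1 and 2),\\
$\min\{\tau,\sqrt{\tau(1+1/(m\rho^2))}\}$ & for bounded gradients (Constructions 1 and 2),\\
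$\min\{\tau,1+1/(m\rho)\}$ & for smooth losses (Constructions 1 and 3),\\
$\min\{\tau,1/\rho^2\}$ & for smooth losses with $m=1$ (Constructions 1 and 4).
\end{tabular}
\end{center}
For $x\ge1$, we have $J'\min\{\tau,x\}\gtrsim\min\{T,Jx\}$ and $J'\min\{\tau,\sqrt{\tau x}\}\gtrsim\min\{T,\sqrt{JTx}\}$. Since $J\asymp B$, this proves $\mathfrak M\gtrsim\min\{aT,A\}$ in all four cases.

\subsection{The Noise Term}
In this subsection $t$ ranges over the whole horizon. For $\beta>0$, let $b_t=\min\{1,\beta\delta_t^2\}$ and $\pi_t=\rho^2b_t^2/\delta_t^2$, with $\pi_t=0$ when $\delta_t=0$. Let $\SCal=\{t:b_t=1\}$. We first choose $\beta$ such that
\begin{equation}\label{eq:levels}
\sum_t\pi_t\le\frac J4\quad\text{and}\quad\sum_tb_t\ge\max\Big\{|\SCal|,\ \frac1{2\rho}\Big(J\sum_{t\notin\SCal}\delta_t^2\Big)^{1/2}\Big\}.
\end{equation}
If the first inequality holds for all $\beta$, take $\beta$ so large that $\SCal=\{t:\delta_t>0\}$. Otherwise, by continuity, some $\beta$ gives $\sum_t\pi_t=J/4$. Since $\pi_t\le\rho^2\beta b_t$, we then have $\sum_tb_t\ge J/(4\rho^2\beta)$. We also have $\sum_tb_t\ge\beta\sum_{t\notin\SCal}\delta_t^2$. Multiplying these two inequalities proves \eqref{eq:levels}. In particular, $\sum_tb_t\gtrsim\mathcal N(a)$.

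Form blocks from left to right, closing a block as soon as the sum of its $\pi_t$ reaches $1/2$. This produces at most $1+\lfloor J/2\rfloor\le J$ blocks. In a block with $Q$ queries, take $N=Q+1$, $\epsilon=1/2$ and $\by^\star=(0,\ldots,0,1)$. Let the sample $\xi$ be uniform on $[0,1]$, and let $p_t=\min\{1,\pi_t/m\}$. Set $\ell_t=0$ if $b_t=0$, and otherwise
\[
\ell_t(\by,\xi)=\rho b_t\Big[\frac{\bm1\{\xi\le p_t\}}{p_t}\,\omega(1-y_N)+\frac1{20}\Big(\frac1\rho-1\Big)\psi(1-y_N)\Big].
\]
By Lemma~\ref{lem:plateau}, the mean $f_t$ is $\rho$-quasar-convex. It is $2$-Lipschitz and $2$-smooth, so it belongs to all three classes. The sample gradient is unbiased. Its variance is zero if $p_t=1$, and at most $\rho^2b_t^2/p_t=m\delta_t^2$ otherwise. So \eqref{eq:oracle} holds. Moreover, $f_t(\by)\ge b_t/20$ whenever $|y_N|<1/2$.

The $\pi_t$ of a block, excluding its last step, sum to less than $1/2$. Since $mp_t\le\pi_t$, with probability at least $1/2$ every sample before the last step has $\xi>p_t$. This event is independent of $U$ and of the earlier blocks. On it, the answers before the last step come from the plateau terms alone. These terms are constant on $O_Q$, so they form a chain. The answers in the last step do not affect the decisions of the block.

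By Lemma~\ref{lem:hide}, with probability at least $1/4$ all decisions in the block satisfy $|(U\bw_t)_N|<1/2$. The total regret is therefore at least $\frac1{80}\sum_tb_t\gtrsim\mathcal N(a)$. This completes the proof of Theorem~\ref{thm:minimax}.
\hfill$\square$

\end{document}
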